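# A Short Proof of the Regret Bound for Thompson Sampling Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Greshler et al. (2024) bound the Bayesian regret of Thompson sampling tree search by the entropy of the optimal leaf, through an information ratio analysis. We give an elementary proof of their theorem, with the same constant, for every prior, depth and search budget. Rewards that were already observed cancel from the regret by symmetry, and each remaining reward is discovered at most once. One application of the Cauchy–Schwarz inequality then gives the bound. The resulting statement is stronger: only the entropy of the optimal root action appears, and the depth factor is capped by a constant. We also treat the variant in which the value of an action includes its immediate reward. There the original bound holds at every depth except one, where it is false.

## 1. Introduction

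An online planner can inspect only a small part of its search tree before it must act, so prior knowledge about where to look is valuable. Greshler et al. (2024) quantify this value for a search rule based on Thompson sampling. Their main theorem states that the regret after $T$ iterations is at most of order $\sqrt T$, with a coefficient that vanishes with the prior entropy of the optimal leaf.

Their argument, the only one we know of, passes to an auxiliary bandit problem and bounds its information ratio, following Russo & Van Roy (2016). That method pays for regret with information gained in the same iteration. In a tree, however, an iteration can incur regret and reveal nothing, because the informative rewards lie further down (see Example 1).

We pay for regret with unexplored edges instead. Our first contribution is a short proof of the theorem that needs no auxiliary bandit, mutual information or KL divergence. Entropy enters only through its concavity and an inequality for the logarithm. Our second contribution concerns a discrepancy in the source, which uses two conventions for the value function. We prove the theorem under the stated definition, and determine the depths at which it holds under the other.

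## 2. Bayesian Online Planning

We recall the model of Greshler et al. (2024) and state our results. Logarithms are natural, so all upper bounds also hold with entropy measured in bits.

### 2.1. Bayesian Tree Search

The decision process is a tree of depth $H$ with root $s_0$ and $K$ actions at each state. We take $K\ge2$, since otherwise there is no regret. Let $\mathcal Z$ be the set of state-action pairs, which we call *edges*. Each edge $z$ has a reward $r(z)\in[-R_{max},R_{max}]$. The rewards are drawn once from an arbitrary joint prior, and are observed without noise.

A *branch* $b=(e_0,\dots,e_{H-1})$ is a path from the root to the bottom of the tree. For an edge or a branch, $A_{\rm root}(\cdot)$ denotes the root action leading to it. The value function defined in Section 2.1 of the source is

$$
Q_0(s_0,a)=\max_{b:\,A_{\rm root}(b)=a}V(b),\qquad V(b)=\sum_{n=1}^{H-1}r(e_n). \tag{1}
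$$

Let $A^*$ be the optimal root action. Let $b^*$ be the optimal branch, so that $A_{\rm root}(b^*)=A^*$ and $V(b^*)=Q_0(s_0,A^*)$, and let $z^*$ be its last edge. Ties are broken by any fixed rule.

At iteration $t$, the search explores an edge $z_t$ from the current set of leaves $\mathcal Z_t$ and observes $O_t=(z_t,r(z_t))$. Each branch has exactly one edge in $\mathcal Z_t$: its first unexplored edge, or its last edge if it is fully explored. Let $z_t^*$ be this edge for $b^*$. Write $\mathcal F_t$ for the history $O_1,\dots,O_{t-1}$, and $P_t,\mathbb E_t$ for conditioning on it. Thompson sampling uses fresh randomness to draw $z_t$ with

$$
P_t(z_t=z)=P_t(z_t^*=z). \tag{2}
$$

With $A_t=A_{\rm root}(z_t)$, the regret is

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big[Q_0(s_0,A^*)-Q_0(s_0,A_t)\big].
$$

We denote Shannon entropy by $\mathcal H$.

**Theorem 1.** *For every prior and all $H,T\ge1$, the rule (2) satisfies*

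$$
\mathbb E[\mathrm{Regret}(T)]\le \min\{H,\sqrt{20}\}\,R_{max}\sqrt{\tfrac12|\mathcal Z|\,\mathcal H(A^*)\,T}. \tag{3}
$$

*In particular, since $A^*$ is a function of $z^*$,*

$$
\mathbb E[\mathrm{Regret}(T)]\le H R_{max}\sqrt{\tfrac12|\mathcal Z|\,\mathcal H(z^*)\,T}. \tag{4}
$$

Inequality (4) is Theorem 1 of Greshler et al. (2024). Inequality (3) shows that a prior need only be confident about the first move. The following example explains why we do not follow the original proof.

**Example 1.** Let $H=K=2$. One of the four bottom edges, chosen uniformly, has reward $R_{max}$, and all other rewards are zero. The first iteration has expected regret $R_{max}/2$, while $O_1$ is independent of $z^*$. Hence no bound of the form

$$
\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\bar\Gamma\,T\,\mathcal I(z^*;O_1,\dots,O_T)}
$$

holds with finite $\bar\Gamma$, where $\mathcal I$ is mutual information. The argument in Appendix G of the source passes through such a bound, and therefore has a gap.

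The proof of Theorem 1 consists of Proposition 2 and Section A.1 in the appendix. It uses no result from the source.

### 2.2. Including the Root Reward

Definition (1) omits $r(e_0)$, whereas the Bellman equation in Section 2.2 of the source includes it. The next proposition covers this second reading. It is not needed for Theorem 1.

**Proposition 1.** *Replace $V$ in (1) by $V(b)=\sum_{n=0}^{H-1}r(e_n)$. Then (3) holds for all $H\ge3$, and (4) holds for all $H\ge2$. For $H=1$, both hold after multiplying their right-hand sides by $\sqrt{10/3}$.*

The proof of Theorem 1 carries over, except that the exact constant at $H=2$ requires a separate argument (Section A.2). At $H=1$, some loss in the constant is unavoidable.

**Example 2.** Let $H=1$ and $K=2$, and count the root reward. Let the rewards be $(R_{max},-R_{max})$ or $(-R_{max},R_{max})$ with equal probability. For $T=1$ the expected regret is $R_{max}$, while the right-hand side of (4) is $R_{max}\sqrt{\log2}<R_{max}$.

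## 3. Related Work

Probability matching goes back to Thompson (1933). The tree search model, the rule (2) and the bound (4) are due to Greshler et al. (2024). Regret bounds in terms of prior entropy originate with Russo & Van Roy (2016). We use their method only for the case $H=K=2$ of Proposition 1.

Closest to our argument is the earlier analysis of Russo & Van Roy (2014). They observe that a function determined by the history has the same conditional mean at the sampled action as at the optimal one, which reduces the regret to a sum of confidence widths. Osband et al. (2013) apply this idea to reinforcement learning, and Hou et al. (2020) to path planning with deterministic edge weights. Charging each unknown quantity once is also familiar from deterministic reinforcement learning (Wen & Van Roy, 2013). These bounds do not involve the entropy of the prior. Our Proposition 2 uses the same cancellation, but keeps the indicator that the sampled and optimal root actions differ. This is possible because the indicator is symmetric, and it is what produces the entropy factor.

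Sellke & Valiant (2026) also study the number of suboptimal selections made by Thompson sampling. They compare it with that of any other policy, for independent arms.

## 4. Discussion

The regret bound for Thompson sampling tree search can be proved without measuring how fast the posterior concentrates. It suffices that the expected posterior entropy does not grow and that the supply of unexplored edges is finite.

The argument relies on exact observations, as assumed in the original theorem. A footnote in the source suggests an extension to noisy rewards, which we do not claim.

## A. Proofs

Write $R=R_{max}$. To treat both conventions together, let $V(b)$ be the total reward of the last $D$ edges of $b$. Thus $D=H-1$ in Theorem 1 and $D=H$ in Proposition 1.

We realize the rule (2) by drawing a whole branch $b_t$ from the posterior of $b^*$ and exploring its edge in $\mathcal Z_t$. Given $\mathcal F_t$, the branch $b_t$ is independent of the rewards, so $b_t$ and $b^*$ are i.i.d. Let $u_t(b)$ count the edges, among the last $D$ of $b$, that are unexplored before iteration $t$. Put

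$$
U_t=u_t(b_t),\qquad \chi_t=\mathbf 1\{A_t\ne A^*\},\qquad p_t(a)=P_t(A^*=a).
$$

**Proposition 2.** $\ \mathbb E[\mathrm{Regret}(T)]\le 2R\,\mathbb E\sum_{t=1}^T U_t\chi_t$.

*Proof.* The regret of iteration $t$ vanishes when $\chi_t=0$, and $Q_0(s_0,A_t)\ge V(b_t)$. This regret is therefore at most $(V(b^*)-V(b_t))\chi_t$. Let $v_t(b)$ be the part of $V(b)$ that comes from explored edges. Since $|V(b)-v_t(b)|\le Ru_t(b)$,

$$
\big(V(b^*)-V(b_t)\big)\chi_t\le\big(v_t(b^*)-v_t(b_t)\big)\chi_t+R\big(u_t(b^*)+u_t(b_t)\big)\chi_t .
$$

Given $\mathcal F_t$, the functions $v_t$ and $u_t$ are fixed, and swapping $b^*$ with $b_t$ preserves both their joint law and $\chi_t$. So the first term has conditional mean zero, and the second has conditional mean $2R\,\mathbb E_t[U_t\chi_t]$. ∎

### A.1. Proof of Theorem 1

We have $\mathbb E_t[\chi_t\mid b_t]=1-p_t(A_t)$. Proposition 2 and Cauchy–Schwarz thus give

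$$
\mathbb E[\mathrm{Regret}(T)]\le 2R\,\sqrt{\mathbb E\sum_{t=1}^T U_t^2}\ \sqrt{\mathbb E\sum_{t=1}^T\big(1-p_t(A_t)\big)^2}. \tag{5}
$$

**The first sum.** Let $h(z)$ be the height of edge $z$, with bottom edges at height $1$. If $z_t$ is explored for the first time, then $U_t=\min\{h(z_t),D\}$. Otherwise $U_t=0$. At most $K^{1-j}|\mathcal Z|$ edges have height at least $j$, since each such edge has its own $K^{j-1}$ descendants $j-1$ levels below. Writing a square as a sum of odd numbers, we get

$$
\sum_{t=1}^TU_t^2\le\sum_{z\in\mathcal Z}\min\{h(z),D\}^2\le\sigma|\mathcal Z|,\qquad \sigma:=\sum_{j=1}^D(2j-1)K^{1-j}. \tag{6}
$$

**The second sum.** For $0<p\le1$,

$$
\tfrac{49}{20}(1-p)^2\le\log(1/p). \tag{7}
$$

Indeed, the right side minus the left has derivative $-(7p-2)(7p-5)/(10p)$. Its minimum is therefore at $p=2/7$ or $p=1$, where it equals $\log\frac72-\frac54>0$ and $0$, respectively. By (7), the bound $\frac{20}{49}<\frac5{12}$, and the concavity of entropy,

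$$
\mathbb E\big[(1-p_t(A_t))^2\big]=\mathbb E\sum_a p_t(a)\big(1-p_t(a)\big)^2\le\tfrac5{12}\,\mathbb E[\mathcal H(p_t)]\le\tfrac5{12}\,\mathcal H(A^*).
$$

**The constant.** Substituting both estimates in (5) yields

$$
\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\tfrac{10}3\sigma}\;R\sqrt{\tfrac12|\mathcal Z|\,\mathcal H(A^*)\,T}. \tag{8}
$$

The sum $\sigma$ is largest for $K=2$, where we have the following values.

| $D$ | $0$ | $1$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\frac{10}3\sigma$ | $0$ | $10/3$ | $25/3$ | $25/2$ | $185/12$ | $20$ |

Hence $\frac{10}3\sigma\le\min\{(D+1)^2,20\}$ for every $D$. Taking $D=H-1$ proves (3). ∎

### A.2. Proof of Proposition 1

Now $D=H$. Inequality (8) proves the claim for $H=1$, where $\sigma=1$, and for $H\ge4$, by the table. It also covers $H=3$ with $K\ge3$, where $\frac{10}3\sigma\le\frac{230}{27}<9$.

The remaining cases use two standard inequalities:

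$$
\mathcal H(p,1-p)\ge(4\log2)\,p(1-p),\qquad \mathcal H(q)\ge(2\log2)\big(1-\max_i q_i\big). \tag{9}
$$

The first follows from the expansion $\log2-\mathcal H(p,1-p)=\sum_{k\ge1}\frac{(2p-1)^{2k}}{2k(2k-1)}\le(2p-1)^2\log2$. The second holds for every finite distribution $q$ (Hellman & Raviv, 1970).

**Case $H=3$, $K=2$.** Here $\sum_zh(z)^2=42=3|\mathcal Z|$. With two actions,

$$
\sum_ap_t(a)(1-p_t(a))^2=p_t(1)p_t(2)\le\frac{\mathcal H(p_t)}{4\log2}.
$$

So (5) bounds the expected regret by $R\sqrt{(3/\log2)|\mathcal Z|\mathcal H(A^*)T}$. As $3/\log2<9/2$, this gives (3).

**Case $H=2$, $K\ge3$.** Fix a root action $a$. Among the branches starting with $a$, let $m_a$ be the most likely to equal $b^*$ under the prior. Put $\pi_a=P(A^*=a)$ and $\delta_a=\pi_a-P(b^*=m_a)$.

Consider the iterations with $A_t=a\ne A^*$. Let $N_a$ be their number, $M_a$ the number of them with $b_t\ne m_a$, and $S_a$ the sum of $U_t$ over them. Since $p(1-p)$ is concave and $b_t$ has the same law as $b^*$,

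$$
\mathbb E N_a\le T\pi_a(1-\pi_a),\qquad \mathbb EM_a\le T\delta_a .
$$

The first of these iterations has $U_t=2$. Each later one has $U_t=1$ if it explores a new bottom edge, and $U_t=0$ otherwise. Thus, if $s=S_a>0$, then $2\le s\le K+2$, $N_a\ge s-1$ and $M_a\ge s-3$. It follows that

$$
S_a^2\le\tfrac{K+1}2\,(2.45\,N_a+1.35\,M_a).
$$

Indeed, for $s=2,3,4$ the right side is at least $4.9$, $9.8$, $17.4$. For $s\ge5$ it is at least $\frac{s-1}2(3.8s-6.5)\ge(0.4s)(2.5s)$.

Since $S_a=0$ when $A^*=a$, Cauchy–Schwarz gives $(\mathbb ES_a)^2\le(1-\pi_a)\mathbb E[S_a^2]$. Using (7), (9) and $1.35<2\log2$, we obtain

$$
\begin{aligned}
(\mathbb ES_a)^2&\le\tfrac{K+1}2\,T\big[2.45\,\pi_a(1-\pi_a)^2+1.35\,\delta_a\big]\\
&\le\tfrac{K+1}2\,T\big[\pi_a\log(1/\pi_a)+\pi_a\mathcal H(z^*\mid A^*=a)\big].
\end{aligned}
$$

The last brackets sum over $a$ to $\mathcal H(z^*)$, and $|\mathcal Z|=K(K+1)$. Hence $\sum_a\mathbb ES_a\le\sqrt{\frac12|\mathcal Z|\mathcal H(z^*)T}$ by Cauchy–Schwarz, and Proposition 2 gives (4).

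**Case $H=K=2$.** Put $\rho=\mathbb E[\mathrm{Regret}(T)]/(2R)$, $y=T\mathcal H(z^*)$ and $x=y/(2\log2)$. As $|\mathcal Z|=6$, we must show that $\rho\le\sqrt{3y}$. It suffices to prove

$$
\rho\le\min\{2x,\ x+1,\ 1+\sqrt y\}. \tag{10}
$$

Indeed, if $x\le\frac75$, the first two terms give $\rho^2\le\frac{144}{35}x\le(6\log2)x=3y$. Otherwise $y>1.94>(\sqrt3-1)^{-2}$, so $1+\sqrt y\le\sqrt{3y}$.

Let $N=\sum_t\chi_t$. By (9), $\mathbb EN=\sum_t\mathbb E[2p_t(1)p_t(2)]\le x$. There is only one wrong root action, so $U_t\chi_t=2$ for at most one $t$. Thus $\sum_tU_t\chi_t\le\min\{2N,N+1\}$, and Proposition 2 gives the first two terms of (10).

For the third term, repeat the proof of Proposition 2, splitting each branch at its edge in $\mathcal Z_t$. Rewards above that edge are known, and cancel. Rewards below it contribute at most $2R\,\mathbb E\sum_t\mathbf 1\{U_t=2\}\chi_t\le2R$. Therefore

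$$
\mathbb E[\mathrm{Regret}(T)]\le2R+\mathbb E\sum_tG_t,\qquad G_t=\mathbb E_t\big[(r(z_t^*)-r(z_t))\chi_t\big].
$$

We bound $G_t$ by the method of Russo & Van Roy (2016). For $z\in\mathcal Z_t$, the events $B_z=\{z_t^*=z\}$ and $C_z=\{A^*\ne A_{\rm root}(z)\}$ are disjoint and, given $\mathcal F_t$, determined by $z^*$. Let $\beta_z$ and $\gamma_z$ be their posterior probabilities. Omitting terms of zero weight,

$$
G_t=\sum_{z\in\mathcal Z_t}\beta_z\gamma_zd_z,\qquad d_z=\mathbb E_t[r(z)\mid B_z]-\mathbb E_t[r(z)\mid C_z].
$$

With $\mathcal I_t$ denoting mutual information under $P_t$, we have

$$
\beta_z\gamma_zd_z^2\le\mathrm{Var}_t\big(\mathbb E_t[r(z)\mid z^*]\big)\le2R^2\,\mathcal I_t(z^*;r(z)).
$$

The first step uses Jensen's inequality and the formula $\mathrm{Var}=\sum_{i<j}q_iq_j(x_i-x_j)^2$ for a variable taking values $x_i$ with probabilities $q_i$. The second uses Pinsker's inequality in the form $|\mathbb E_\mu f-\mathbb E_\nu f|\le R\sqrt{2\,\mathrm{KL}(\mu\|\nu)}$ for $|f|\le R$.

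Each root action leads to at most two edges of $\mathcal Z_t$, so $\sum_z\gamma_z\le2$. Also $\sum_z\beta_z\mathcal I_t(z^*;r(z))=\mathcal I_t(z^*;O_t)$, because $z_t$ is conditionally independent of the rewards. Cauchy–Schwarz gives

$$
G_t^2\le\Big(\sum_z\gamma_z\Big)\Big(\sum_z\beta_z^2\gamma_zd_z^2\Big)\le4R^2\,\mathcal I_t(z^*;O_t).
$$

By the chain rule, $\mathbb E\sum_t\mathcal I_t(z^*;O_t)\le\mathcal H(z^*)$. Hence $\mathbb E\sum_tG_t\le2R\sqrt y$, which completes the proof of (10). ∎
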